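# The Look-back Horizon of a Shared Linear Forecaster for Clients with Different Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

A client with a seasonal cycle can be forecast from a window that covers the cycle. This paper asks how long the window must be when one linear model serves all clients whose cycles have integer length at most $P$. A dimension count shows that noiseless seasonal data require about $3P^2/\pi^2$ lags. We prove that keeping the loss bounded under noise, for all amplitudes, requires $(1-o(1))P^2$ lags, and we determine the loss between these two thresholds. For a window of length $cP^2$ with $c>3/\pi^2$ and a signal-to-noise amplitude ratio $A$, the optimal loss is $\min\{P,\log A\}^{\gamma(c)+o(1)}$ times the noise level. The exponent $\gamma$ is given by a one-dimensional variational problem built from Euler's totient. It diverges at $3/\pi^2$ and vanishes like $\frac49(1-c)^3$ at $1$. The quadratic horizon comes from combining sharing with linearity: local linear models need only $P+1$ lags for bounded loss, and one shared nonlinear model needs only $3P$.

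## Introduction

A federated forecasting system must choose one look-back horizon for clients with different dynamics. Tang et al. (2025) study this choice through a synthetic data generator (SDG) with seasonal, autoregressive and trend components. They give each client a horizon that covers its autoregressive memory and dominant periods, and they give the server a trimmed mean of these horizons. When seasonality dominates, the resulting window is no longer than the longest period in the federation.

However, this rule does not account for the cost of serving all clients with the same map. The cost matters particularly for linear forecasters, which are strong and widely used baselines (Zeng et al. 2023). A linear model cannot detect a client's period and then act on it. One filter has to extrapolate every harmonic of every client without amplifying the noise.

This paper determines the window that such a filter needs. The harmonics of the periods $1,\dots,P$ are the Farey fractions of order $P$. Their average density is about $3P^2/\pi^2$, but they are crowded near rationals with small denominator. We show that each crowded region forces some noise amplification, and that these effects add up to a power law. Our contributions are as follows.

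- We find the exponent of the optimal shared linear loss at every horizon $cP^2$ with $c>3/\pi^2$, jointly in $P$ and the signal-to-noise ratio. The lower bound holds for the average loss of an explicit federation of $P$ clients.
- We deduce the smallest sufficient horizon, with its leading constant, as a function of the loss budget. We also show that a shared nonlinear model avoids the quadratic cost.
- We obtain the leading asymptotics of the log-determinant of the large sieve matrix in the range between the two thresholds.

## Related Work

### Horizon Selection for Shared Models

Montero-Manso and Hyndman (2021) observe that a global model may need longer memory than local ones. Butera et al. (2026) prove that identifying the generating process can require a window longer than its memory. For a linear model shared by periodic channels, Li et al. (2023, Theorem 3) show that the least common multiple of the periods is a sufficient window. For the periods $1,\dots,P$ this is $e^{(1+o(1))P}$.

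These signals span a space of dimension $N=\sum_{q\le P}\varphi(q)$, a fact used in Farey dictionaries for period estimation (Vaidyanathan and Pal 2014). Ostrovskii's (2024) bound on causal reproducing filters, which is sharp over arbitrary frequencies, gives bounded noise gain with $O(N^2)=O(P^4)$ lags. The inequality of Montgomery and Vaughan (1974) reduces this to $(1+\varepsilon)P^2$. Known tools therefore place the threshold between $3P^2/\pi^2$ and $P^2$. We know of no earlier result on the loss inside this interval.

### Prescribed Zeros and Farey Fractions

Our problem amounts to minimizing the norm of a polynomial with prescribed zeros. Totik and Varjú (2007) study this for well-separated zeros, and Amoroso (1996) relates a height of cyclotomic products to the Riemann hypothesis. Boca and Radziwiłł (2020) prove that the large sieve matrix has a limiting eigenvalue distribution when its length is proportional to $P^2$. That limit does not control the very small eigenvalues that matter here.

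We borrow three techniques. Testing a logarithmic potential against a weight goes back to Erdős and Turán (1950) and Ganelius (1954). Discretizing a potential by centers of mass is standard (Totik 1994). Counting Farey fractions near a Dirichlet approximant is a method of Wolke (see Baier 2005).

## Preliminary

### Clients and Forecasters

In steady state, and after affine feature skew, one feature of the SDG has the form
$$x_t=s_t+a+\beta t+w_t ,$$
where $s$ is a sum of sinusoids and $w$ is a stationary autoregression. We consider clients whose sinusoids are harmonics of an integer cycle.

For $1\le A\le\infty$, let $\mathcal C(P,A)$ contain all series of this form such that:

- $s$ has an integer period $q\le P$ and mean square at most $A^2$;
- $a$ and $\beta$ are arbitrary;
- $w$ is centered and stationary with spectral density at most $1$, where unit white noise has density $1$.

The loss of a forecaster $m:\mathbb R^H\to\mathbb R$ on a client is its one-step squared error, averaged over windows:
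$$L(m)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big(x_t-m(x_{t-H},\dots,x_{t-1})\big)^2 .$$
We study the optimal shared linear loss
$$\mathcal L(P,H,A)=\inf_{m\text{ linear}}\ \sup_{\mathcal C(P,A)}L(m).$$

For finite $A$, the *pulse federation* consists of $P$ equally weighted clients. Client $q$ observes $A\sqrt q\,\mathbf 1\{q\mid t\}$ plus unit white noise. Each belongs to $\mathcal C(P,A)$.

### Error Polynomials

Write $\mathbb T=\mathbb R/\mathbb Z$, $e(x)=e^{2\pi ix}$ and $Q[x]=Q(e(x))$. Let $\|Q\|$ be the $L^2(\mathbb T)$ norm. Let $\mathcal Q_H$ be the set of complex polynomials of degree at most $H$ with $Q(0)=1$.

Let $\mathcal F_P$ be the set of rationals with denominator at most $P$, viewed in $\mathbb T$ or as a periodic subset of $\mathbb R$. Its points are at least $P^{-2}$ apart. Their number in $\mathbb T$ is
$$N=(c_0+o(1))P^2,\qquad c_0=3/\pi^2 .$$
With the convention $\infty\cdot0=0$, put
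$$E(Q)=\|Q\|^2+\frac{A^2}{P^2}\sum_{x\in\mathcal F_P}|Q[x]|^2,\qquad E_H=\inf_{Q\in\mathcal Q_H}E(Q).$$

**Lemma 1 (Reduction).** *For finite $A$, every linear forecaster has average loss at least $E_H$ on the pulse federation. For all $A$ and all $Q\in\mathcal Q_{H-2}$,*
$$E_H\le\mathcal L(P,H,A)\le16\Big(\|Q\|^2+A^2\max_{x\in\mathcal F_P}|Q[x]|^2\Big).$$

*Proof.* The forecast $\sum_j m_jx_{t-j}$ has error polynomial $Q(z)=1-\sum_jm_jz^j$. Suppose that $a=\beta=0$, or that $Q$ has a double zero at $1$. If $f$ is the spectral density of $w$, Parseval's identity gives
$$L(m)=\int_{\mathbb T}|Q|^2f+\sum_{j=1}^q|\hat s(j/q)|^2\,|Q[j/q]|^2 .$$
Pulse client $q$ has weight $1/P$ and $|\hat s(j/q)|^2=A^2/q\ge A^2/P$. This proves the lower bounds. For $A=\infty$, let the pulse amplitude grow with $m$ fixed.

For the upper bound, replace the coefficients of $Q$ by their real parts. Neither term increases, because $\mathcal F_P=-\mathcal F_P$. Then multiply by $(1-z)^2$, whose modulus on the circle is at most $4$. ∎

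### The Loss Exponent

Near a reduced fraction $b/r$, use the coordinate $y=P(rx-b)$. Lemma 2 shows that the local density of $\mathcal F_P$, divided by $P^2$, has the profile
$$\rho(y)=\frac1{y^2}\sum_{1\le j\le|y|}\varphi(j),\qquad\rho(0)=0 .$$
We have $0\le\rho\le1$, $\rho(\pm1)=1$, and $\rho(y)\to c_0$ as $|y|\to\infty$.

Let $\Lambda$ be the operator that multiplies the Fourier mode $e(\xi y)$ by $2|\xi|$:
$$\Lambda g(y)=\frac1{\pi^2}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{g(y)-g(t)}{(y-t)^2}\,dt .$$
Call $g\in C_c^\infty(\mathbb R)$ *admissible* if $g\ge0$ and $\Lambda g\le1$. For $c>c_0$, define
$$\Gamma(c)=\sup_{g\text{ admissible}}\int_{\mathbb R}(\rho-c)\,g,\qquad\gamma(c)=\frac{12}{\pi^2}\,\Gamma(c).$$

## Loss Analysis

### Overall Loss Analysis

**Theorem 1 (Shared Linear Loss).** *Let $n=\min\{P,\log A\}$.*

1. *If $H<N$, then $\mathcal L(P,H,A)\ge A^{(N-H)/P^2}$.*
2. *Fix $c>c_0$ and let $H=\lfloor cP^2\rfloor$. As $n\to\infty$, with no relation assumed between $P$ and $A$,*
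$$\mathcal L(P,H,A)=n^{\gamma(c)+o(1)} .$$
3. *If $H>P^2+2$, then $\mathcal L(P,H,A)\le16\big(1+N/(H-2-P^2)\big)$.*

*All three statements also hold for $E_H$. For finite $A$, they hold for the least average linear loss on the pulse federation.*

Part 2 is the main result. Its lower bound is proved in Appendix C and its upper bound in Appendix D. Parts 1 and 3 follow from the large sieve and are proved below.

**Remark 1 (Server–client interpretation).** A client with period $q$ can use the forecast $x_{t-1}+x_{t-q}-x_{t-q-1}$, whose loss is at most $6$. Its Bayesian loss is therefore bounded once $H\ge P+1$. In the decomposition of Tang et al., the growth in Theorem 1 is approximation loss. It persists with unlimited training data, and longer windows reduce it.

**Remark 2 (Bias and normalization).** With a bias or per-window normalization, common linear architectures compute a linear map plus a constant or a multiple of the window's standard deviation (Toner and Darlow 2024). The added term is even in the window. Averaging the loss over a client and its negative removes the cross term, so the lower bounds on $\mathcal L$ apply to these models too.

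### Short and Long Windows

Let $v_t=(e(tx))_{x\in\mathcal F_P}$, and let $G_T=\sum_{t=1}^Tv_tv_t^*$ be the $N\times N$ large sieve matrix. Montgomery and Vaughan (1974) prove that points $x_i$ separated by $\delta$ modulo $1$ satisfy
$$\Big|\sum_{i\ne j}\frac{u_i\bar u_j}{\sin\pi(x_i-x_j)}\Big|\le\delta^{-1}\sum_i|u_i|^2$$
for all complex $u_i$. Summing the geometric series in the entries of $G_T$ gives
$$(T-P^2)I\preceq G_T\preceq(T+P^2)I. \tag{1}$$

*Proof of Theorem 1, parts 1 and 3.* Part 1 is a count of zeros when $A=\infty$, so let $A$ be finite. The Gram determinant of $1,z,\dots,z^{T-1}$ for the quadratic form $E$ is
$$\Delta_T=\det(I+A^2P^{-2}G_T),$$
and $E_T=\Delta_{T+1}/\Delta_T$. Hadamard's inequality for that Gram matrix and $N\le P^2$ give $\Delta_H\le(1+A^2)^H$. By (1), $\Delta_{2P^2}\ge(1+A^2)^N$. Since $E_T\ge1$ is nonincreasing in $T$,
$$E_H^{\,2P^2}\ge\Delta_{2P^2}/\Delta_H\ge A^{2(N-H)} .$$

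For part 3, let $T\ge N$. Among $Q\in\mathcal Q_T$ that vanish on $\mathcal F_P$, the least value of $\|Q\|^2$ is
$$1+v_0^*G_T^{-1}v_0=\det G_{T+1}/\det G_T. \tag{2}$$
Take $T=H-2$ and apply (1) and Lemma 1. ∎

### Intermediate Windows

A polynomial of degree $cP^2$ with small norm has zero density close to $cP^2$. When $c<1$, the prescribed zeros exceed this density near each $b/r$ with $r$ small compared with $P$. The proof shows that such a region contributes about $\Gamma(c)/r^2$ to $\log\|Q\|$ when $r$ lies roughly between $P/n$ and $P$. Summing $\varphi(r)/r^2$ over this range produces the power of $n$.

**Theorem 2 (Shape of the Exponent).** *The function $\gamma$ is finite and convex on $(c_0,\infty)$ and vanishes on $[1,\infty)$. It is a decreasing bijection from $(c_0,1]$ onto $[0,\infty)$. Moreover,*
$$\gamma(c)\ge\tfrac49(1-c)^3\quad(c_0<c<1),\qquad\gamma(c)\sim\tfrac49(1-c)^3\quad(c\uparrow1).$$

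The proof is in Appendix B.

**Corollary 1 (Large Sieve Determinant).** *Fix $c_0<c<1$ and let $H=\lfloor cP^2\rfloor$. As $P\to\infty$,*
$$\log\det(G_H/H)\sim-P^2\log P\int_c^1\gamma(t)\,dt .$$

*Proof.* Take $A=\infty$. By (1), $\log\det G_{2P^2}=N\log H+O(P^2)$. By (2),
$$\log\det G_{2P^2}-\log\det G_H=\sum_{H\le T<2P^2}\log E_T .$$
Apply Theorem 1(2) and dominated convergence, using $1\le E_T\le E_H$. ∎

## Optimal Horizon $H$

### Smallest Sufficient Horizon

For a loss budget $\kappa$, let $H^*(\kappa)$ be the least $H$ with $\mathcal L(P,H,A)\le\kappa$. Let $\gamma^{-1}:[0,\infty)\to(c_0,1]$ be the inverse given by Theorem 2.

**Theorem 3 (Optimal Shared Horizon).** *Suppose that $n\to\infty$, $\kappa\to\infty$ and $\log\kappa/\log n\to\alpha\in[0,\infty)$. Then*
$$H^*(\kappa)=\big(\gamma^{-1}(\alpha)+o(1)\big)P^2 .$$
*In particular, $H^*(\kappa)\sim P^2$ when $\alpha=0$, and every fixed budget requires at least $(1-o(1))P^2$ lags.*

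*Proof.* The loss is nonincreasing in $H$. If $c_0<c<\gamma^{-1}(\alpha)$, then $\gamma(c)>\alpha$, so by Theorem 1(2) the loss at $\lfloor cP^2\rfloor$ eventually exceeds $\kappa$.

Now let $c>\gamma^{-1}(\alpha)$. If $\alpha>0$, then $\gamma(c)<\alpha$, and the loss is eventually below $\kappa$. If $\alpha=0$, then $c>1$, and the loss is bounded by Theorem 1(3). ∎

### A Shared Nonlinear Forecaster

Seasonal coverage gives the right order of magnitude once the shared model may be nonlinear.

**Theorem 4 (Nonlinear Horizon).** *One forecaster with $H=3P$ has loss at most $352$ on every client in $\mathcal C(P,\infty)$.*

*Proof.* Write $y_t=x_t-x_{t-1}=s'_t+w'_t$, where $s'$ has period $q$ and $\mathbb E\,{w'_t}^2\le2$. For $1\le j\le P$, put
$$d_j(\tau)=\Big(\sum_{\tau-P<t\le\tau}(y_t-y_{t-j})^2\Big)^{1/2},$$
and let $j(\tau)$ be the smallest minimizer. Use the forecast
$$\hat x_t=x_{t-1}+\frac1P\sum_{u=1}^Py_{t-j(t-u)},$$
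which depends only on $x_{t-3P},\dots,x_{t-1}$.

Fix $\tau$ and let $W^2=\sum_{\tau-2P<t\le\tau+P}{w'_t}^2$, so that $\mathbb EW^2\le6P$. Define $d_j^\circ$ like $d_j$, with $s'$ in place of $y$. Then $|d_j-d_j^\circ|\le2W$ at both $\tau$ and $\tau+P$, for all $j$. Since $d_q^\circ=0$, minimality gives $d^\circ_{j(\tau)}(\tau)\le4W$.

A block of length $P$ contains $\lfloor P/q\rfloor$ full periods and is covered by twice that many. Hence $d_j^\circ(\tau+P)\le\sqrt2\,d_j^\circ(\tau)$, and
$$d_{j(\tau)}(\tau+P)\le(4\sqrt2+2)W .$$
By convexity and averaging over $t$, the loss is at most
$$\sup_\tau\frac1P\,\mathbb E\,d_{j(\tau)}(\tau+P)^2\le6(4\sqrt2+2)^2<352 .\qquad∎$$

## Discussion and Conclusion

### Limitation and Discussion

The results concern one-step population loss and integer cycles. They do not include training error, and a federation with few distinct periods can use a much shorter window. The factor $(\log A)^{\gamma(c)}$ grows slowly, so the threshold $3P^2/\pi^2$ may be the more visible one at moderate amplitudes.

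We have no closed form for $\gamma$. At $H=P^2$ the loss is $n^{o(1)}$, and we do not decide whether it is bounded.

### Conclusion

A shared linear forecaster can need a much longer window than any of its clients. For periods up to $P$, exact extrapolation becomes possible at about $3P^2/\pi^2$ lags, and bounded noise gain becomes possible at about $P^2$ lags. Between the two, the loss follows a power law determined by the local density of Farey fractions.

## Appendix

### Appendix A: Farey Fractions in Short Intervals

Fractions $b/r$ are always reduced, with $b\in\mathbb Z$ and $r\ge1$. Put
$$B_{b/r}(Y)=\{x:\ P|rx-b|\le Y\}.$$
We will use the standard estimate
$$\sum_{r\le x}\frac{\varphi(r)}{r^2}=\frac6{\pi^2}\log x+O(1), \tag{3}$$
which holds for $x$ bounded away from $0$.

**Lemma 2 (Local Counts).**

*(a) For $r\le P$ and any interval $J\subset[-Y,Y]$,*
$$\#\{x\in\mathcal F_P:\ P(rx-b)\in J\}=\frac Pr\int_J\rho+O_Y(1).$$

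*(b) For each $c'>c_0$ there is $Y_0\ge1$ with the following property. Let $Y\ge Y_0$ and $P\ge U\ge Y^2$. If an interval $I$ of length $U/P^2$ meets no $B_{b/r}(Y)$ with $r\le2YP/U$, then $\#(\mathcal F_P\cap I)\le c'U$.*

*(c) Fix $x\in\mathbb R$ and $R\ge1$. List the numbers $|rx-b|$ with $r\le R$ as $d_1\le d_2\le\cdots$. Then $d_i\ge(i-1)/(4R)$. In particular, $\sum_{i\ge2}d_i^{-2}\le27R^2$.*

*Proof.* Choose integers $b',r'$ with $rb'-br'=1$, and use the unimodular coordinates
$$(a,q)=j(b',r')+k(b,r).$$
Then $j=ar-bq$, and $a/q$ is reduced exactly when $\gcd(j,k)=1$. The point $x=a/q$ has $y=P(rx-b)=jP/q$.

(a) The value $j=0$ contributes at most one point. Fix $0<|j|\le Y$. The conditions $0<q\le P$ and $y\in J$ confine $k$ to an interval of length
$$\frac{|j|P}{r}\int_{J\cap\{y/j\ge1\}}\frac{dy}{y^2}.$$
The number of such $k$ coprime to $j$ is $\varphi(|j|)/|j|$ times this length, up to $O(|j|)$. Sum over $j$.

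(b) Apply Dirichlet's theorem at a point $x_0\in I$ to get $b/r$ with $r\le P/\sqrt U$ and $|rx_0-b|\le\sqrt U/P$. Then
$$W:=\sup_{x\in I}P|rx-b|\le2\sqrt U .$$
Also $W>Y$. Otherwise $I\subset B_{b/r}(Y)$, and comparing lengths gives $r\le2YP/U$, contrary to the hypothesis.

The points of $\mathcal F_P\cap I$ correspond to the primitive lattice points in the triangle $\{(a,q):0<q\le P,\ a/q\in I\}$, which has area $U/2$. Its width in the coordinate $j$ lies between $W$ and $2W$. Its chord length in the coordinate $k$ is concave in $j$, and hence is at most $U/W$. Summing over chords, the triangle contains
$$\frac U{2d^2}+O(U/W+W+1)=\frac U{2d^2}+O(U/Y)$$
points of $d\mathbb Z^2$. Inclusion–exclusion over the primes $p\le z$ bounds the number of primitive points by
$$\frac U2\prod_{p\le z}(1-p^{-2})+O_z(U/Y).$$
Choose $z$ large, and then $Y_0$ large.

(c) The first $i$ vectors $(r,rx-b)$ have distinct directions and belong to a unimodular lattice. They lie in the rectangle $[0,R]\times[-d_i,d_i]$. Ordered by slope, they form with the origin $i-1$ nonoverlapping triangles of area at least $1/2$. Thus $(i-1)/2\le2Rd_i$. ∎

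### Appendix B: The Variational Problem

The operator $\Lambda$ is symmetric and commutes with convolution and periodization. It satisfies $\Lambda[g(\lambda\,\cdot)]=\lambda(\Lambda g)(\lambda\,\cdot)$ for $\lambda>0$. For $g\in C_c^\infty$ we have $\Lambda g(y)=O(1/(1+y^2))$. If $g\ge0$, then $\Lambda g\le0$ outside the support of $g$.

**Lemma 3 (Duality).** *The function $\Gamma$ is finite, convex and continuous on $(c_0,\infty)$, and*
$$\Gamma(c)=\inf\Big\{\int h:\ h\in C_c^\infty(\mathbb R),\ h\ge0,\ \Lambda h\ge\rho-c\Big\}.$$

*Proof.* Put $f=\rho-c$. It is bounded and upper semicontinuous, with a negative limit at infinity.

**1. Finiteness.** Let $g\ge0$ be nonzero, integrable and smooth with bounded derivatives. It attains its maximum at some point $y$. For every $s>0$,
$$\pi^2\Lambda g(y)\ge\int_{|t|>s}\frac{g(y)-g(y+t)}{t^2}\,dt\ge\frac{2\|g\|_\infty}s-\frac{\|g\|_1}{s^2}.$$
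Taking $s=\|g\|_1/\|g\|_\infty$ gives
$$\|g\|_\infty^2\le\pi^2\|g\|_1\sup\Lambda g. \tag{4}$$
Admissible functions therefore satisfy $\int fg\le C\|g\|_1^{1/2}-\eta\|g\|_1$, with $C,\eta>0$ depending only on $c$. So $\Gamma$ is finite. It is a supremum of affine functions of $c$, and hence convex and continuous.

**2. Weak duality.** For admissible $g$ and feasible $h$,
$$\int fg\le\int g\,\Lambda h=\int h\,\Lambda g\le\int h .$$

**3. Strong duality.** Let $M>\Gamma(c)\ge0$, and suppose that no feasible $h$ has $\int h\le M$. Then the convex subsets
$$\Big\{\Lambda h:\ h\in C_c^\infty,\ h\ge0,\ \int h\le M\Big\}\quad\text{and}\quad\{v:\ v>f\}$$
of $C_0(\mathbb R)$ are disjoint. The second is open and nonempty, so a nonzero finite measure $\mu$ separates them.

The second set is stable under adding nonnegative functions, so $\mu\ge0$. It contains a bounded sequence converging pointwise to $f$. With $a=\int f\,d\mu$, separation therefore gives $a\ge0$ and
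$$\int\Lambda h\,d\mu\le\frac aM\int h\qquad(0\le h\in C_c^\infty).$$
Let $g_\delta=\mu*\psi_\delta$, where $\psi_\delta$ is an even mollifier. Then $\Lambda g_\delta\le a/M$. By (4), $a>0$ and the $g_\delta$ are uniformly bounded. Thus $\mu$ has a density, and $\int fg_\delta\to a$ as $\delta\to0$.

Take a smooth compactly supported $0\le\chi\le1$ with $\chi(0)=1$, and put $\chi_T=\chi(\cdot/T)$. Uniformly in $y$,
$$\Lambda(\chi_Tg_\delta)(y)-\chi_T(y)\Lambda g_\delta(y)=\frac1{\pi^2}\,\mathrm{p.v.}\!\int g_\delta(t)\,\frac{\chi_T(y)-\chi_T(t)}{(y-t)^2}\,dt=O_\delta(1/T).$$
Here we use Taylor's formula on $|t-y|\le1$ and the integrability of $g_\delta$ elsewhere. So $\chi_Tg_\delta/(a/M+C_\delta/T)$ is admissible for some constant $C_\delta$. Letting $T\to\infty$ and then $\delta\to0$ gives $\Gamma(c)\ge M$, a contradiction. ∎

*Proof of Theorem 2.* Lemma 3 gives finiteness and convexity. Since $\rho\le1$, we have $\gamma=0$ on $[1,\infty)$.

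**1. Two explicit functions.** Let $\Psi$ be analytic in the upper half-plane, continuous up to the boundary and vanishing at infinity. The Cauchy–Riemann equations give $\Lambda(-\pi\operatorname{Im}\Psi)=\operatorname{Re}\Psi'$ on $\mathbb R$, as distributions. Apply this to $F(z)=z-\sqrt{z^2-1}$ and to $F-F^2/2$. We obtain the functions
$$g_1(x)=\pi\sqrt{(1-x^2)_+},\qquad h_1(x)=(1-x)\,g_1(x),$$
both with integral $\pi^2/2$. Their images under $\Lambda$ are locally integrable and satisfy
$$\Lambda g_1=1\quad(|x|<1),\qquad\Lambda g_1<0\quad(|x|>1),$$
$$\Lambda h_1=1-2x\quad(|x|<1),\qquad\Lambda h_1=1-2x+\big((x-1)\sqrt{x^2-1}\big)'\ge1-2x\quad(x>1).$$
A finite sum of disjointly supported functions $a\,g_1((y-y_0)/a)$ becomes admissible after mollification. It may therefore be used in the supremum defining $\Gamma$.

**2. Lower bound.** Put $\eta=1-c$. Use two such functions, with $a=\eta/3$ and $y_0=\pm(1+a)$. For $y\ge1$ we have $\rho(y)\ge y^{-2}\ge1-2(y-1)$. Hence
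$$\Gamma(c)\ge\pi^2a^2(\eta-2a)=\pi^2\eta^3/27,$$
which is $\gamma(c)\ge\frac49\eta^3$.

**3. Upper bound near $1$.** Fix a small $\varepsilon>0$. Let $h_2$ be the convolution of $h_1$ with an even mollifier supported in $(-\varepsilon,\varepsilon)$. Then $\Lambda h_2(x)\ge1-2x$ for $x\ge-1+\varepsilon$. Set
$$a=\frac{(1+\varepsilon)\eta}{(1-\varepsilon)(3-2\varepsilon)},\qquad h_+(y)=(1-\varepsilon)a^2\,h_2\Big(\frac{y-1}a-1+\varepsilon\Big),$$
and let $h(y)=h_+(y)+h_+(-y)$.

On $y\ge0$, the reflected term contributes $O_\varepsilon(\eta^3)$ to $\Lambda h$. For $1\le y\le1+\varepsilon/2$ and small $\eta$,
$$\Lambda h(y)\ge(1+\varepsilon)\eta-2(1-\varepsilon)(y-1)-O_\varepsilon(\eta^3)\ge y^{-2}-c=\rho(y)-c .$$
On the rest of $[0,\infty)$, $\rho-c$ stays below a negative constant as $\eta\to0$, while $\Lambda h=O_\varepsilon(\eta)$. Thus $h$ is feasible in Lemma 3, and
$$\gamma(c)\le12a^3=\big(\tfrac49+O(\varepsilon)\big)\eta^3 .$$

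**4. Divergence at $c_0$.** Let $D(Y)=\int(\rho(y)-c_0)\,Yg_1(y/Y)\,dy$. Then
$$\Gamma(c)\ge D(Y)-(c-c_0)\pi^2Y^2/2,$$
so it suffices to show that $D$ is unbounded above. For $\operatorname{Re}s>2$, Fubini's theorem and $\sum_j\varphi(j)j^{-s}=\zeta(s-1)/\zeta(s)$ give
$$\int_1^\infty D(Y)\,Y^{-s-1}\,dY=\pi\,\mathrm{Beta}\Big(\frac{s-1}2,\frac32\Big)\frac{\zeta(s-1)}{s\,\zeta(s)}-\frac3{2(s-2)} .$$
The singularities at $s=2$ and $s=1$ are removable, so the right side is analytic at every real $s>0$. It has a pole at each zero of $\zeta$ on the critical line.

Landau's theorem says that such an integral of a nonnegative function is singular at its abscissa of convergence (Montgomery and Vaughan 2007, Lemma 15.1). If $D\le C$, applying it to $C-D$ shows that the right side is analytic throughout $\operatorname{Re}s>0$. This is a contradiction, so $\gamma(c)\to\infty$ as $c\downarrow c_0$.

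Finally, a convex function that is positive on $(c_0,1)$ and zero at $1$ is strictly decreasing on $(c_0,1]$. Continuity gives the bijection. ∎

### Appendix C: Lower Bound on the Loss

Let $\Pi_t$ be Poisson convolution on $\mathbb T$, with $\Pi_1$ the identity. Since
$$\log|1-te(x)|=-\sum_{k\ne0}\frac{t^{|k|}}{2|k|}\,e(kx),$$
every smooth $g$ on $\mathbb T$ satisfies
$$\int_{\mathbb T}\log|1-te(x-y)|\,\Lambda g(x)\,dx=\int_{\mathbb T}g-\Pi_tg(y)\qquad(0\le t\le1). \tag{5}$$

**Lemma 4 (Cost of Zeros).** *Let $Q\in\mathcal Q_H$ vanish on $X\subset\mathbb T$. Let $g\ge0$ be smooth on $\mathbb T$ with $\Lambda g\le1$. Then*
$$\log\|Q\|\ge\sum_{x\in X}g(x)-H\int_{\mathbb T}g-\frac12\log\Big(1+\frac{\|g'\|^2}{\pi^2}\Big).$$

*Proof.* Write $Q(z)=\prod_{i=1}^H(1-\lambda_iz)$, allowing $\lambda_i=0$. Replacing a $\lambda_i$ of modulus greater than $1$ by $1/\bar\lambda_i$ decreases $|Q|$ on the circle. So we may assume that all $|\lambda_i|\le1$.

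The function $w=1-\Lambda g$ is a probability density. By (5), each factor contributes at least $-\int g$ to $\int w\log|Q|$. A factor vanishing at $x\in X$ contributes $g(x)-\int g$. On the other hand, Jensen's inequality and Cauchy–Schwarz give
$$\int w\log|Q|\le\log\int w|Q|\le\log(\|w\|\,\|Q\|),$$
and $\|w\|^2=1+\|g'\|^2/\pi^2$. ∎

For finite $A$, the polynomial need only be small on $\mathcal F_P$. The next lemma lets us make it vanish on the relevant points.

**Lemma 5 (Interpolation).** *Fix $Y\ge1$ and $0<\varepsilon<1/3$. For $n\le P$, put*
$$R_0=Pn^{2\varepsilon-1},\qquad R=Pn^{-\varepsilon},\qquad X=\mathcal F_P\cap\bigcup_{R_0<r\le R}B_{b/r}(Y).$$
*For large $n$ these intervals are disjoint. As $n\to\infty$, every $v\in\mathbb C^X$ is interpolated on $X\subset\mathbb T$ by a polynomial $S$ of degree $o(P^2)$ with*
$$S(0)=0,\qquad\|S\|^2\le e^{o(n)}P^{-2}\sum_{x\in X}|v_x|^2 .$$

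*Proof.* Put $u=n^{1-\varepsilon}$. For $R_0<r\le R$, let $J_{b/r}=\{x:|rx-b|<1/(2R)\}$. These intervals are disjoint, because $|b/r-b'/r'|\ge1/(rr')$. Their lengths are $1/(rR)\le u/P^2$. For large $n$ we have $B_{b/r}(Y)\subset J_{b/r}$.

By the spacing of $\mathcal F_P$, the interval $B_{b/r}(Y)$ contains at most $3YP/r=3YPR\,|J_{b/r}|$ points. The intervals $J_{b/r}$ that meet a given interval of length $2u/P^2$ have total length at most $4u/P^2$. Such an interval therefore contains at most $k=12Yun^{-\varepsilon}$ points of $X$.

Let $d$ be the distance on $\mathbb T$, and put $m=\lfloor P^2/(2u)\rfloor\ge P^2/(4u)$ and $s=\lceil un^{-\varepsilon/2}\rceil$. For $x\in X$, define
$$p_x[y]=\Big(\frac1{4m}\sum_{j=1}^{4m}e(j(y-x))\Big)^s\prod_{\substack{x'\in X\\0<d(x,x')\le u/P^2}}\frac{e(my)-e(mx')}{e(mx)-e(mx')}.$$
Then $p_x(0)=0$, $p_x[x]=1$, and $\deg p_x\le m(4s+k)=o(P^2)$. Each denominator has modulus at least $4m/P^2\ge1/u$. Hence
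$$|p_x[y]|\le(2u)^k\min\Big\{1,\frac u{2P^2d(x,y)}\Big\}^s. \tag{6}$$

Consider the matrix $(p_x[x'])_{x,x'\in X}$. Its off-diagonal entries vanish when $d(x,x')\le u/P^2$. By (6) and the spacing of $\mathcal F_P$, its off-diagonal absolute row and column sums are $O(u(2u)^k2^{-s})$. This tends to $0$ because $k\log(2u)=o(s)$. So there is an interpolant $S=\sum_xa_xp_x$ with $\|a\|_2\le2\|v\|_2$.

Finally, Cauchy–Schwarz and (6) give
$$\|S\|^2\le\Big(\sup_y\sum_x|p_x[y]|\Big)\Big(\max_x\int_{\mathbb T}|p_x|\Big)\|a\|_2^2\le C\,(2u)^{2k}\,\frac{u^2}{P^2}\,\|v\|_2^2,$$
and $k\log(2u)=o(n)$. ∎

*Proof of the lower bound in Theorem 1(2).* Since $E_H\ge1$, we may assume that $\Gamma(c)>0$. Fix an admissible $g_0$ with $D=\int(\rho-c)g_0>0$, supported in $[-Y,Y]$ with $Y\ge1$. Fix $0<\varepsilon<1/3$, and take $R_0,R,X$ from Lemma 5.

Let $Q\in\mathcal Q_H$ have $E(Q)<\infty$. Subtract the polynomial $S$ that interpolates $Q$ on $X$. For large $n$, the difference $\tilde Q$ lies in $\mathcal Q_H$ and vanishes on $X$. Since $A\ge e^n$, we have $\|S\|^2\le E(Q)$, and so
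$$\|\tilde Q\|^2\le4E(Q).$$

Define the periodic function
$$g(x)=\sum_{b/r:\ R_0<r\le R}\frac1{rP}\,g_0\big(P(rx-b)\big).$$
The terms have disjoint supports, so $|g'|\le\|g_0'\|_\infty$. In the sum $\Lambda g(x)=\sum(\Lambda g_0)(P(rx-b))$, at most one term is positive. Thus $\Lambda g\le1$.

Lemma 2(a), partial summation and (3) give
$$\sum_{x\in X}g(x)-H\int_{\mathbb T}g\ge\sum_{R_0<r\le R}\varphi(r)\Big(\frac D{r^2}-\frac{O(1)}{rP}\Big)=\frac6{\pi^2}D(1-3\varepsilon)\log n-O(1).$$
Lemma 4, applied to $\tilde Q$, now yields
$$\log E_H\ge\frac{12}{\pi^2}D(1-3\varepsilon)\log n-O(1).$$
Let $n\to\infty$, then $\varepsilon\to0$, and then $D\to\Gamma(c)$. ∎

### Appendix D: Upper Bound on the Loss

**Lemma 6 (From a Potential to a Polynomial).** *Fix $\varepsilon,C_1>0$ and $U\ge1$. Let $P$ be large and put $\ell=U/P^2$. Let $X\subset\mathcal F_P$, let $H'\le C_1P^2$ be an integer, and let $h$ be smooth on $\mathbb T$ with $|\Lambda h|\le C_1P^2$. Suppose that every interval $I$ of length $\ell$ satisfies*
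$$\#(X\cap I)\le(H'-\varepsilon P^2)\ell+\int_I\Lambda h. \tag{7}$$
*Let $\bar h(x)$ be the average of $h$ over $[x-\ell/2,x+\ell/2]$. Then some $Q\in\mathcal Q_{H'}$ vanishes on $X$ and satisfies*
$$\log|Q[x]|\le\int_{\mathbb T}h-\bar h(x)+O_{\varepsilon,C_1,U}(1)\qquad(x\in\mathbb T).$$

*Proof.* For each point of $X$, take the uniform probability measure on the interval of length $\ell$ centered at that point. Subtract these measures from $(H'+\Lambda\bar h)\,dx$. By (7), the remainder has density between $\varepsilon P^2$ and $2C_1P^2$. Its mass is the integer $H'-|X|$. Cut it into consecutive arcs of mass $1$.

We have written $(H'+\Lambda\bar h)\,dx$ as a sum of $H'$ probability measures $\sigma_i$. Each has density $O(P^2)$ and lives on an arc of length $O(P^{-2})$. Let $x_i$ be their centers of mass. These points include $X$, and any arc of length $P^{-2}$ contains $O(1)$ of them. Put
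$$Q(z)=\prod_i\big(1-z\,e(-x_i)\big),\qquad V_i(x)=\int\log|1-e(x-y)|\,d\sigma_i(y).$$
By (5), $\sum_iV_i=\int h-\bar h$.

Let $C$ be a large constant. If $d(x,x_i)>C/P^2$, expand the logarithm around $x_i$. The linear term integrates to zero, so
$$\log|1-e(x-x_i)|-V_i(x)=O\big(P^{-4}d(x,x_i)^{-2}\big).$$
These errors sum to $O(1)$.

Only $O(1)$ indices remain. For each of them, $\log|1-e(x-x_i)|\le-2\log P+O(1)$, while the density bound gives $V_i(x)\ge-2\log P-O(1)$. Summing over $i$ proves the claim. ∎

*Proof of the upper bound in Theorem 1(2).*

**1. Parameters.** Fix $\varepsilon>0$ with $c'=c-4\varepsilon>c_0$. Make the following choices in order, all independent of $P$ and $A$.

- By Lemma 3, choose $0\le h_0\in C_c^\infty$ with $\Lambda h_0\ge\rho-c'$ and $\int h_0\le\Gamma(c')+\varepsilon$.
- Choose $C_0\ge\varepsilon$ with $|\Lambda h_0(y)|\le C_0/(1+y^2)$.
- Choose $Y\ge Y_0(c')$ with $\operatorname{supp}h_0\subset[-Y,Y]$ and $C_0/Y^2\le\varepsilon$.
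- Choose $0\le\chi\in C_c^\infty$ equal to $1$ on $[-4Y,4Y]$.
- Choose $\theta\in(0,1)$ with $\theta|\Lambda\chi(y)|\le\varepsilon/(1+y^2)$.
- Choose a large constant $U>24Y^2$.

Put $R=2YP/U$ and $R_0=\theta P/n$. For large $n$ we have $\theta\le R_0<R$. Define the periodic function
$$h(x)=\sum_{b/r:\ r\le R}\frac Pr\,f_r\big(P(rx-b)\big),\qquad f_r=\begin{cases}h_0,&r>R_0,\\ (nr/P)\,\chi,&r\le R_0.\end{cases}$$
Let $X$ be $\mathcal F_P$ with the intervals $B_{b/r}(3Y)$, $r\le R_0$, removed. The polynomial will vanish on $X$ and be small on the removed intervals.

**2. Interaction between fractions.** We have
$$\Lambda h(x)=P^2\sum_{b/r:\ r\le R}(\Lambda f_r)\big(P(rx-b)\big),\qquad|\Lambda f_r(y)|\le\frac{C_0}{1+y^2}.$$
Call the term with the least $|rx-b|$ the *leading term*. By Lemma 2(c), the other terms have total absolute value at most $27C_0R^2$. This is at most $\varepsilon P^2$ when $U$ is large. In particular, $|\Lambda h|\le(C_0+\varepsilon)P^2$.

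**3. The density condition.** Let $I$ have length $\ell=U/P^2$. For $r\le R$, its image $J$ under $x\mapsto P(rx-b)$ has length $rU/P\le2Y$. So if $I$ meets $B_{b/r}(Y)$, then $I\subset B_{b/r}(3Y)$. In that case $b/r$ gives the leading term throughout $I$, by Lemma 2(c) and $3Y/P<1/(4R)$.

We claim that
$$\#(X\cap I)\le(c'+2\varepsilon)U+\int_I\Lambda h. \tag{8}$$
There are three cases.

- *$I$ meets $B_{b/r}(Y)$ with $R_0<r\le R$.* Lemma 2(a) and $\rho\le c'+\Lambda h_0$ give
$$\#(X\cap I)\le c'U+\frac Pr\int_J\Lambda h_0+O_Y(1)\le(c'+\varepsilon)U+\int_I\Lambda h+O_Y(1).$$
This implies (8) when $U$ is large.
- *$I$ meets $B_{b/r}(Y)$ with $r\le R_0$.* Then $X\cap I$ is empty. The choice of $\theta$ gives $\Lambda h\ge-2\varepsilon P^2$ on $I$.
- *$I$ meets no $B_{b/r}(Y)$ with $r\le R$.* Lemma 2(b) gives $\#(X\cap I)\le c'U$. The leading term has absolute value at most $C_0P^2/Y^2$, so again $\Lambda h\ge-2\varepsilon P^2$ on $I$.

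For large $P$, we have $H'=H-2\ge(c'+3\varepsilon)P^2$. Thus (8) implies (7).

**4. The loss.** Let $Q$ be given by Lemma 6. Since $h\ge0$, we have $|Q|\le Ce^{\int h}$ on the circle.

Suppose that $x\in\mathcal F_P\setminus X$. Then $R_0\ge1$, so $n<P$ and hence $A=e^n$. The interval of length $\ell$ centered at $x$ lies in some $B_{b/r}(4Y)$ with $r\le R_0$, where $h\ge n$. Therefore $A|Q[x]|\le Ce^{\int h}$. As $Q$ vanishes on $X$, Lemma 1 gives
$$\mathcal L(P,H,A)\le C'e^{2\int h}.$$

By (3) and $R/R_0=2Yn/(\theta U)$,
$$\int_{\mathbb T}h\le\Big(\int h_0\Big)\sum_{R_0<r\le R}\frac{\varphi(r)}{r^2}+\frac{nR_0}P\int\chi\le\frac6{\pi^2}\big(\Gamma(c-4\varepsilon)+\varepsilon\big)\log n+O(1).$$
Let $n\to\infty$ and then $\varepsilon\to0$. The continuity of $\Gamma$ gives $\mathcal L(P,H,A)\le n^{\gamma(c)+o(1)}$. Together with Appendix C and Lemma 1, this completes the proof of Theorem 1. ∎
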